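# The Statistical Query Dimension of High-frequency Functions and Modular Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical query (SQ) dimension of a class counts its almost orthogonal members and is a standard certificate that the class is hard to learn. Takhanov, Tezekbayev, Pak, Bolatov and Assylbekov bounded it from below for the waves $x\to\psi(ax)$, $0\le a<A$, and for the last bit of $x\to ax \bmod p$. Up to logarithms, their bounds are $A^{1/3}$ and $p^{1/3}$.

We study how far these bounds can be improved and find that the two classes behave differently. For every balanced $\pm1$-valued wave of bounded variation, the dimension is $(C_\psi+o(1))A/\log A$, with an explicit constant that equals $2$ for the square wave. For the last bit of modular multiplication, it lies between constant multiples of $p^{1/2}$ and $p^{2/3}$. For every bit and every prime, it is $\mathcal O(p^{0.98})$.

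**Keywords:** statistical query dimension, high-frequency periodic functions, modular multiplication, almost orthogonal systems.

## 1 Introduction

An SQ algorithm [2] sees a target function only through approximate expectations. Gradient descent with noisy population gradients is an example. One expectation says little about most members of a large, almost orthogonal family, so classes containing such families are hard for these algorithms. The SQ dimension [3, 4] measures the largest such family.

The paper [1] applied this idea to high-frequency waves and to modular multiplication. It treated the two classes in parallel and obtained the exponent $1/3$ for both, by converting a bound on the sum of squared correlations. That sum is dominated by a few strongly correlated pairs, such as $(a,3a)$. A well-chosen family can avoid those pairs, so one may hope to reach the exponent $1$ in both settings.

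We show that the exponent $1$ is reached on the real line, with a loss of exactly one logarithm, and that it cannot be reached modulo $p$. Both limits come from a parity observation: a sum of an odd number of signs is never zero. This forces two members of any long list of prime multiples $gq_1,gq_2,\dots$ to be noticeably correlated. Among the integers, a large prime escapes almost all such lists. Modulo $p$, every frequency is a multiple of every other, and none escapes.

Section 2 states the results. Section 3 treats the real line. Section 4 gives general bounds for $p$-periodic functions, and Section 5 applies them to modular multiplication. Section 6 constructs families that attain our packing bound at large tolerances.

### 1.1 Related Work

The closest work is [1]. We know of no later improvement of its dimension bounds and of no earlier nontrivial upper bound for these balanced classes. Correlations of the last bit were also estimated in [5], through a spectral norm.

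The correlation formula for dilated functions is classical and underlies the theory of GCD sums [6, 7]. That theory bounds the total correlation of an arbitrary family, whereas we look for the largest family in which each correlation is small. Our counting by prime factors and cofactors follows the approach of Erdős to multiplicative extremal problems [8].

Modulo $p$, the correlations are relatives of Dedekind sums. Their connection with short lattice vectors is well known [9, 10], and Lemma 11 is a version of it. The packing argument is the one used for codes against errors of limited magnitude [11], and the colouring in Section 6 is in the spirit of Bose and Chowla [12]. We also use Welch's trace argument [13] and a colouring theorem of Alon, Krivelevich and Sudakov [14].

### 1.2 Notation

We write $F\ll G$ or $F=\mathcal O(G)$ if $|F|\le CG$, and $F\asymp G$ if $F\ll G\ll F$. Constants are absolute unless we say otherwise. The letter $p$ denotes an odd prime. In $\mathbb Z_p^*=\{1,\dots,p-1\}$, products and quotients are written $a\cdot b$ and $b/a$.

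Put $e(x)=e^{2\pi ix}$. For 1-periodic functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2([0,1])$, and $\widehat\psi(n)=\int_0^1\psi(x)e(-nx)\,dx$. The square wave is $\mathrm{sq}(x)=(-1)^{\lfloor 2x\rfloor}$. Its Fourier coefficients are $2/(\pi in)$ for odd $n$ and $0$ for even $n$.

For a class $\{h_a\}$ with uniform inputs, a **$\tau$-family** is a set $S$ of frequencies such that $|\mathbb E[h_ah_b]|\le\tau$ for all distinct $a,b\in S$. As in [1], $\operatorname{SQ-dim}$ is the largest $d$ for which a $(1/d)$-family of size $d$ exists.

## 2 Main results

Let $\psi:\mathbb R\to\{-1,1\}$ be 1-periodic, and let the positive integer $V$ bound its variation over a period. Put $h_a(x)=\psi(ax)$ and $\mathcal H_A=\{h_a:0\le a<A\}$. Let $N(m)$ be the largest number of pairwise orthogonal functions among $h_1,\dots,h_m$.

**Theorem 1.** *If $\int_0^1\psi=0$, then, as $A\to\infty$,*
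$$
\operatorname{SQ-dim}(\mathcal H_A)=(C_\psi+o(1))\frac{A}{\log A},\qquad C_\psi=\sum_{m\ge1}\frac{N(m)}{m(m+1)}.
$$
*The constant satisfies $1\le C_\psi\ll\log V$. It equals $2$ for $\mathrm{sq}(x)$ and $8/3$ for $\mathrm{sq}(x+1/8)$.*

Now let $r\ge1$ and $2^{r-1}<p$. The function $t_r(x)=\mathrm{sq}(x/2^r)$ on $\mathbb Z_p^*$ encodes the $r$th bit of $x$ from the end. Let $\mathcal H_{p,r}=\{x\to t_r(a\cdot x):a\in\mathbb Z_p^*\}$, with inputs uniform on $\mathbb Z_p^*$. Every member has mean
$$
\mu_r=\frac{\operatorname{dist}(p,2^r\mathbb Z)-1}{p-1}.
$$
In particular, $\mu_1=0$. We read $0^{-2}$ as $\infty$.

**Theorem 2.** *For every odd prime $p$,*
$$
p^{1/2}\ll\operatorname{SQ-dim}(\mathcal H_{p,1})\ll p^{2/3}.\tag{1}
$$
*Uniformly in $p$ and $r$,*
$$
\min\Big(\mu_r^{-2},\frac{p^{1/2}}{\log^2p}\Big)\ll\operatorname{SQ-dim}(\mathcal H_{p,r})\ll\min\big(\mu_r^{-2},\,p^{0.98}\big).\tag{2}
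$$

Thus (2) gives the exact order $\mu_r^{-2}$ whenever $\mu_r\ge p^{-1/4}\log p$. We deduce (1) from a result in which the tolerance is a free parameter. Let $M_p(\tau)$ be the largest size of a $\tau$-family for $\mathcal H_{p,1}$.

**Theorem 3.** *(a) If $p^{-2/3}\le\tau\le1/2$, then $\tau p\ll M_p(\tau)\ll\sqrt\tau\,p$.*

*(b) If $(\log p)^{-1/3}\le\tau\le1/2$, then $M_p(\tau)\asymp\sqrt\tau\,p/\log(1/\tau)$.*

We do not determine the exponent in (1). Part (b) shows one obstacle to lowering $2/3$: the power $\tau^{1/2}$ in (a) cannot be improved uniformly in $\tau$.

**Remark 1.** The conversion theorem of [1] yields at most $|\mathcal H|^{2/3}\mathrm{BB}^{-1/3}$, where $\mathrm{BB}$ is the sum of squared correlations over distinct pairs. For the square wave and for the last bit, the pairs $(a,3a)$ already give $\mathrm{BB}\gg|\mathcal H|$. No better estimate of $\mathrm{BB}$ can therefore raise the exponent $1/3$.

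**Remark 2.** Our upper bounds limit the certificate and do not make learning easy. For the last bit, (5) and (9) below show that the Gram matrix has norm $\mathcal O(\log^2p)$; compare [5]. The standard adversary argument [4] then shows that identifying $a$ takes $\gg p/\log^2p$ queries of constant tolerance. By (1), the SQ dimension falls short of this number by a power of $p$.

## 3 Waves on the real line

Lemmas 4–6 do not require $\psi$ to have mean zero. For a positive integer $u$, define
$$
w_u(x)=\sum_{j=0}^{u-1}\psi\Big(\frac{x+j}{u}\Big).
$$

**Lemma 4.** *We have $|\widehat w_u(n)|\le V/(2\pi|n|)$ for $n\ne0$, and $\|w_u\|\ge1$ for odd $u$. If $\gcd(u,v)=1$ and $g\ge1$, then*
$$
\langle h_{gu},h_{gv}\rangle=\frac{\langle w_u,w_v\rangle}{uv}.\tag{3}
$$

*Proof.* A change of variables gives $\widehat w_u(n)=u\widehat\psi(un)$. Integration by parts gives $|\widehat\psi(n)|\le V/(2\pi|n|)$. For odd $u$, all values of $w_u$ are odd integers. Finally, Parseval's identity shows that both sides of (3) equal $\sum_k\widehat\psi(kv)\overline{\widehat\psi(ku)}$. ∎

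**Lemma 5.** *Let $v_1,\dots,v_n$ be vectors of norm at least $1$ in a Hilbert space. Suppose that an orthogonal projection $\Pi$ of rank at most $k$ satisfies $\|\Pi v_i\|^2\ge\varepsilon\|v_i\|^2$ for all $i$. If $n\ge2k/\varepsilon^2$, then $|\langle v_i,v_j\rangle|\ge\varepsilon/\sqrt{2k}$ for some $i\ne j$.*

*Proof.* It suffices to treat unit vectors. For $G=\sum_iv_iv_i^*$, the Cauchy–Schwarz inequality gives
$$
\sum_{i,j}|\langle v_i,v_j\rangle|^2=\operatorname{tr}G^2\ge\frac{(\operatorname{tr}\Pi G)^2}{k}\ge\frac{\varepsilon^2n^2}{k}.
$$
The diagonal contributes $n$, which is at most half of the right-hand side. ∎

**Lemma 6.** *Put $K=24V^2$. Among any $K$ odd primes not exceeding $z$, there are two, $u\ne v$, with $|\langle h_u,h_v\rangle|>1/(5Vz^2)$.*

*Proof.* By Lemma 4, $\sum_{|n|>V^2}|\widehat w_u(n)|^2\le1/(2\pi^2)\le\|w_u\|^2/2$ for odd $u$. Lemma 5, with $k=3V^2$ and $\varepsilon=1/2$, gives a pair with $|\langle w_u,w_v\rangle|\ge1/(5V)$. Now apply (3). ∎

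We use the standard estimate [15, Theorem III.5.1]
$$
\Psi(X,Y)\ll X^{1-1/(2\log Y)}\qquad(X\ge1,\ Y\ge2),\tag{4}
$$
where $\Psi(X,Y)$ counts positive integers up to $X$ with no prime factor above $Y$. It is trivial when $Y>X$. Let $N(X,\tau)$ be the largest size of a $\tau$-family in $[1,X]$, so that $N(m)=N(m,0)$.

**Lemma 7.** *Put $z=(5V\tau)^{-1/2}$, with $z=\infty$ if $\tau=0$. For $Y\ge2$, a $\tau$-family in $[1,X]$ has at most $KX/Y$ elements with a prime factor in $(Y,z]$. If $1\le X\le z$, then*
$$
N(X,\tau)\ll X\exp\Big(-\frac{\log X}{2(\log K+\sqrt{\log X})}\Big).
$$

*Proof.* An element with such a prime factor $q$ equals $gq$ for some $g<X/Y$. By (3) and Lemma 6, each $g$ occurs with fewer than $K$ primes $q$. If $X\le z$, it follows that $N(X,\tau)\le KX/Y+\Psi(X,Y)$. Take $Y=Ke^{\sqrt{\log X}}$ and use (4). ∎

*Proof of Theorem 1.* Since $N(m)\ge1$, we have $C_\psi\ge1$. Lemma 7 gives
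$$
C_\psi\ll1+\int_0^\infty\big(e^{-s/(4\log K)}+e^{-\sqrt s/4}\big)\,ds\ll\log V.
$$
For the rest of this proof, constants may depend on $\psi$. Put $A'=A-1$ and fix an integer $m_0\ge4$. By the prime number theorem,
$$
\Sigma:=\sum_{\substack{A'/(m_0+1)<q\le A'\\ q\text{ prime}}}N(\lfloor A'/q\rfloor)=\Big(\sum_{m\le m_0}\frac{N(m)}{m(m+1)}+o(1)\Big)\frac A{\log A}.
$$

*Lower bound.* For each prime $q$ in this sum, choose a largest $0$-family in $[1,A'/q]$ and multiply it by $q$. For large $A$, all these primes exceed $m_0$, so we obtain $\Sigma$ distinct frequencies.

Two frequencies with the same $q$ give orthogonal functions. Since $\psi$ has mean zero, Lemma 4 gives $\|w_u\|^2\le V^2/12$ for all $u$. Hence two frequencies with different primes $q,q'$ have correlation at most $V^2/(12qq')$ in absolute value. For large $A$, this is at most $1/A\le1/\Sigma$. Thus the dimension is at least $\Sigma$.

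*Upper bound.* Let $d$ be the dimension. By the lower bound, $A/\log A\ll d\le A$. Take a $(1/d)$-family of size $d$ and discard the frequency $0$ if it is present. Put
$$
\tau=1/d,\qquad z=\sqrt{d/(5V)},\qquad Y=\log^2A,\qquad Z=A^{1/4}.
$$
By Lemma 7, only $\mathcal O(A/\log^2A)$ elements have a prime factor in $(Y,z]$. Every other element equals $sn$, where $s$ has no prime factor above $Y$ and all prime factors of $n$ exceed $z$. Since $z^3>A$, the number $n$ has at most two prime factors, counted with multiplicity.

The elements with $s>Z$ number at most
$$
A\int_Z^\infty\Psi(x,Y)\frac{dx}{x^2}\ll A\,Z^{-1/(2\log Y)}\log Y=o(A/\log A).
$$
Among the others, at most $Z$ have $n=1$.

If $n=qq'$ with $q\le q'$, then $z<q\le\sqrt A$ and $s\le A/z^2\ll\log A$. The estimates of Chebyshev and Mertens bound the number of these elements by a constant times
$$
\sum_{s\le A/z^2}\ \sum_{z<q\le\sqrt A}\frac{A}{sq\log A}\ll\frac{A(\log\log A)^2}{\log^2A}.
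$$

It remains to count elements $sq$ with $q$ prime and $s\le Z$. For each $q$, the cofactors $s$ form a $\tau$-family in $[1,\min(Z,A'/q)]$. Since $Z\le z$, Lemma 7 gives $N(X,\tau)\ll X/\log^2X$ for $2\le X\le Z$. We split the primes into three ranges.

- The primes $q\le A'/Z$ contribute $\mathcal O(A/\log^3A)$.
- For $A'/Z<q\le A'/(m_0+1)$, group the primes by $2^i\le A'/q<2^{i+1}$. Each group contributes $\mathcal O(A/(i^2\log A))$, so the total is $\mathcal O(A/(\log m_0\log A))$.
- The primes $q>A'/(m_0+1)$ contribute at most $\Sigma$. Indeed, for large $A$, the tolerance $\tau$ is below every nonzero $|\langle h_s,h_{s'}\rangle|$ with $s,s'\le m_0$.

Letting first $A\to\infty$ and then $m_0\to\infty$ proves the asymptotic formula.

*Examples.* If $s_j$ is the least $m$ with $N(m)\ge j$, then $C_\psi=\sum_j1/s_j$. For $\psi(x)=\mathrm{sq}(x+\theta)$, comparison of Fourier coefficients gives $w_u=0$ for even $u$ and $w_u(x)=\mathrm{sq}(x+u\theta)$ for odd $u$.

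For $\theta=0$, two waves are therefore orthogonal exactly when their frequencies have different 2-adic valuations. The $s_j$ are the numbers $2^i$, $i\ge0$, and $C_\psi=2$. For $\theta=1/8$, the only additional orthogonal pairs are those whose odd parts differ modulo $4$. The $s_j$ are then the numbers $2^i$ and $3\times2^i$, and $C_\psi=8/3$. ∎

## 4 The case of $p$-periodic functions

Let $t:\mathbb Z_p^*\to\{-1,1\}$ have mean $\mu$, and let $d(t)$ be the SQ dimension of $\{x\to t(a\cdot x)\}_{a\in\mathbb Z_p^*}$. The correlation of the frequencies $a$ and $b$ is $f(b/a)$, where
$$
f(y)=\frac1{p-1}\sum_{x\in\mathbb Z_p^*}t(x)t(y\cdot x).
$$
Replacing $t(x)$ by $t(c\cdot x)$ changes neither the class nor $f$. Set $t(0)=0$ and define
$$
\widehat t(\xi)=\sum_{x\in\mathbb Z_p}t(x)e(-\xi x/p),\qquad L(t)=\frac1p\sum_{\xi\ne0}|\widehat t(\xi)|.
$$

### 4.1 A lower bound

The quantity $L(t)$ is used in [1] to bound the second moment of $f$. It also bounds the first absolute moment, which gives a better exponent.

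**Theorem 8.** *We have*
$$
\Big\lfloor\min\Big(\frac1{2\mu^2},\frac{\sqrt{p-1}}{2L(t)}\Big)\Big\rfloor\le d(t)\le\frac2{\mu^2}.
$$

*Proof.* Parseval's identity gives $f(y)=(1-1/p)\mu^2+E(y)$, where
$$
E(y)=\frac1{p(p-1)}\sum_{\xi\ne0}\widehat t(y\cdot\xi)\overline{\widehat t(\xi)},\qquad\sum_y|E(y)|\le2L(t)^2.\tag{5}
$$
Let $d$ be the claimed lower bound. We may assume $d\ge2$. If $|f(y)|>1/d$, then $|E(y)|>1/(2d)$. There are at most $4dL(t)^2$ such $y$, including $y=1$. Greedy selection therefore gives a $(1/d)$-family of size at least $(p-1)/(4dL(t)^2)\ge d$.

Conversely, the sum of the functions in a $(1/d)$-family of size $d$ has mean $d\mu$ and second moment at most $2d$. Hence $d^2\mu^2\le2d$. ∎

### 4.2 An upper bound

**Lemma 9.** *If every $\tau$-family contained in a nonempty set $T\subseteq\mathbb Z_p^*$ has at most $k$ elements, then every $\tau$-family $S$ satisfies $|S|\le kp/|T|$.*

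*Proof.* Each dilate $c\cdot S$ is a $\tau$-family, so $|S||T|=\sum_{c\in\mathbb Z_p^*}|(c\cdot S)\cap T|\le kp$. ∎

Suppose now that $t(x)=\psi(x/p)$ on $\mathbb Z_p^*$, with $\psi$ and $V$ as in Section 3. For $1\le u,v\le X<p$, the product $h_uh_v$ has variation at most $2VX$. Its Riemann sum with step $1/p$ thus differs from its integral by at most $2VX/p$. Removing the point $0$ changes the average by at most $2/p$, so
$$
|f(v/u)-\langle h_u,h_v\rangle|\le\frac{2VX+2}{p}.\tag{6}
$$

**Theorem 10.** *If $t(x)=\psi(x/p)$ on $\mathbb Z_p^*$, then $d(t)\ll V^{8/3}p^{2/3}\log p$.*

*Proof.* Put $X=(p/(30V^2))^{1/3}$. The claim is trivial if $X<3$. Otherwise, let $T$ be the set of odd primes up to $X$. The error in (6) is at most $3VX/p=1/(10VX^2)$. By Lemma 6, any $24V^2$ elements of $T$ include a pair with $|f(v/u)|>1/(10VX^2)$.

Hence either $d(t)<10VX^2\ll p^{2/3}$, or Lemma 9 gives $d(t)\ll V^2p\log p/X$. ∎

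## 5 Applications to modular multiplication

By adjusting constants, we may assume from now on that $p$ is large.

### 5.1 The last bit

Here $t=t_1$. Define the **height** of $y\in\mathbb Z_p^*$ by
$$
H(y)=\min\{|uv|:u\equiv yv\ (\mathrm{mod}\ p),\ 0<|u|,|v|<p\}.
$$

**Lemma 11.** *We have $|f(y)|\ll H(y)^{-1}+p^{-3/4}\log^2p$.*

*Proof.* Summing a geometric series gives $\widehat t(\xi)=i\tan(\pi\xi/p)$. Each $\xi\in\mathbb Z_p^*$ equals $(p+u)/2$ for a unique odd $u$ with $|u|<p$, and then $|\widehat t(\xi)|\le2p/(\pi|u|)$. By (5),
$$
|f(y)|\le\sum_{(u,v)\in\Lambda,\ 0<|u|,|v|<p}\frac1{|uv|},\tag{7}
$$
where $\Lambda=\{(u,v)\in\mathbb Z^2:u\equiv yv\ (\mathrm{mod}\ p)\}$ has covolume $p$.

Call a vector in this sum *short* if $|uv|\le p^{3/4}$. The vectors of $\Lambda$ on a line through the origin are the multiples of one vector. Any such line therefore contributes $\mathcal O(1/H(y))$ to (7). A line with no short vector contributes $\mathcal O(p^{-3/4})$.

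Two independent short vectors satisfy $|uv'-u'v|\ge p$. After exchanging them if necessary, $|uv'|\ge p/2$, and hence
$$
\frac{|u/v|}{|u'/v'|}=\frac{|uv'|^2}{|uv|\,|u'v'|}\ge\frac{\sqrt p}4.
$$
All the real ratios $|u/v|$ lie in $(1/p,p)$. So at most five lines contain short vectors, and together they contribute $\mathcal O(1/H(y))$.

Split the remaining vectors into $\mathcal O(\log^2p)$ classes according to $U\le|u|<2U$ and $U'\le|v|<2U'$. A class lying on one line through the origin contributes $\mathcal O(p^{-3/4})$. Any other class is symmetric about the origin, so it is not collinear. By Pick's theorem it has $\mathcal O(UU'/p)$ points, and it contributes $\mathcal O(1/p)$. ∎

For $D\ge2$, let $B_D=\{y:H(y)\le D\}$. This set contains $1$ and is closed under inversion. Let $\mathcal G_D$ be the graph on $\mathbb Z_p^*$ joining distinct $a,b$ when $b/a\in B_D$. Lemma 11 gives an absolute constant $C_0\ge1$ such that, for $p^{-2/3}\le\tau\le1/2$,
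$$
\text{every independent set of }\mathcal G_{C_0/\tau}\text{ is a }\tau\text{-family}.\tag{8}
$$

**Lemma 12** (Alon, Krivelevich and Sudakov [14]). *Let $2\le F\le\Delta^2$. If a graph has maximum degree at most $\Delta$ and each neighbourhood spans at most $\Delta^2/F$ edges, then its chromatic number is $\mathcal O(\Delta/\log F)$.*

*Proof of Theorem 3(a). Lower bound.* Put $D=C_0/\tau$, so that $D^{3/2}\ll p$. The degree of $\mathcal G_D$ is at most $\Delta=2D(1+\log D)$.

An edge inside the neighbourhood of $1$ gives a congruence $(u_1/v_1)/(u_2/v_2)\equiv u_3/v_3$ with $0<|u_iv_i|\le D$. The nonzero integers $m=u_1v_2v_3$ and $n=v_1u_2u_3$ then satisfy
$$
m\equiv n\pmod p,\qquad|mn|\le D^3.
$$
At most $2D^{3/2}$ such pairs have $m=n$. If $m\ne n$ and $|m|\ge|n|$, then $0<|m-n|\le2D^3/|n|$. This leaves at most $4D^3/(p|n|)$ choices of $m$ for each $n$. By symmetry, the total number of pairs is
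$$
\mathcal O\big(D^{3/2}+D^3p^{-1}\log D\big)=\mathcal O(D^{3/2}\log D).
$$
By the divisor bound, each pair arises in $\mathcal O(D^{1/20})$ ways. The graph is vertex-transitive, so every neighbourhood spans $\mathcal O(D^{8/5})$ edges.

For large $D$, Lemma 12 with $F=D^{1/3}$ colours $\mathcal G_D$ with $\mathcal O(D)$ colours. For bounded $D$, greedy colouring does the same. The largest colour class and (8) give $M_p(\tau)\gg\tau p$.

*Upper bound.* We have $t_1(2\cdot x)=\mathrm{sq}(x/p)$. For odd $u,v\le X$, formula (3) for the square wave and (6) with $V=4$ give
$$
f(v/u)\ge\frac1{uv}-\frac{10X}{p}.\tag{$*$}
$$
Take $X=\tau^{-1/2}/3$. If $X<1$, the claim is trivial. Otherwise $1/p\le\tau^{3/2}$ shows that $f(v/u)\ge9\tau-\frac{10}3\tau>\tau$. Apply Lemma 9 with $k=1$ to the odd integers up to $X$. ∎

*Proof of (1).* For $d=\lfloor c\sqrt p\rfloor$ with $c$ small, Theorem 3(a) gives $M_p(1/d)\ge d$. If the dimension exceeds $p^{2/3}$, it is at most $M_p(p^{-2/3})\ll p^{2/3}$. ∎

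### 5.2 An arbitrary bit

Let $t=t_r$, $Q=2^r$ and $\sigma=p/Q$. Bits near either end will be covered by Theorem 10. For the middle bits we replace $w_u$ by
$$
W_u(z)=\sum_{j=0}^{u-1}\mathrm{sq}(z+j\sigma).
$$
Again $\|W_u\|\ge1$ for odd $u$.

**Lemma 13.** *For coprime odd positive integers $u,v\le X<p$,*
$$
f(v/u)=\frac{\langle W_u,W_v\rangle}{(uv)^2}+\mathcal O\Big(\frac XQ+\frac{XQ}p\Big).
$$

*Proof.* We have $t(u\cdot x)=\mathrm{sq}(ux/Q-\sigma\lfloor ux/p\rfloor)$. Cut $[0,p)$ into at most $2X$ intervals on which $\alpha=\sigma\lfloor ux/p\rfloor$ and $\beta=\sigma\lfloor vx/p\rfloor$ are constant. On each interval,
$$
t(u\cdot x)t(v\cdot x)=G(x/Q),\qquad G(z)=\mathrm{sq}(uz-\alpha)\,\mathrm{sq}(vz-\beta).
$$
The function $G$ is 1-periodic with variation at most $8X$. Summing in blocks of $Q$ consecutive integers, we see that an interval of length $\ell$ contributes $\ell\int_0^1G+\mathcal O(Q+X\ell/Q)$. These errors add up to the stated error term.

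Parseval's identity gives
$$
\int_0^1G=\frac1{uv}\sum_k|\widehat{\mathrm{sq}}(k)|^2e\big(k(u\beta-v\alpha)\big).
$$
When $j\le uvx/p<j+1$, we have
$$
u\beta-v\alpha=\sigma\big(u\lfloor j/u\rfloor-v\lfloor j/v\rfloor\big)=\sigma\big((j\bmod v)-(j\bmod u)\big).
$$
As $j$ runs over $0,\dots,uv-1$, each pair of residues occurs once. The average of $\int_0^1G$ over $j$ is therefore $\langle W_u,W_v\rangle/(uv)^2$. ∎

The variation of $W_u$ may grow with $u$. Nevertheless, a fixed share of its norm lies on a few common frequencies.

**Lemma 14.** *Let $Q\ge4$ and let $X$ exceed an absolute constant. There is a set $\mathcal M$ of $\mathcal O(\log^2X)$ integers such that, for all odd $u\le X$,*
$$
\sum_{m\in\mathcal M}|\widehat W_u(m)|^2\ge\frac1{14}\|W_u\|^2.
$$

*Proof.* For odd $m>0$, write $m\sigma=n_m+\beta_m$ with $n_m\in\mathbb Z$ and $0<|\beta_m|<1/2$. This is possible because $mp$ is odd and $Q\ge4$. The even coefficients of $W_u$ vanish, and
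$$
|\widehat W_u(m)|=\frac2{\pi m}\Big|\frac{\sin\pi u\beta_m}{\sin\pi\beta_m}\Big|\le\min\Big(\frac Xm,\frac1{m|\beta_m|}\Big).
$$
Call $m$ *reduced* if $\gcd(m,n_m)=1$. If $j=\gcd(m,n_m)$, then $m'=m/j$ is reduced and $\beta_m=j\beta_{m'}$. The inequalities
$$
|\sin\pi u\beta_m|\le j|\sin\pi u\beta_{m'}|,\qquad|\sin\pi\beta_m|\ge2|\beta_m|\ge\frac{2j}\pi|\sin\pi\beta_{m'}|
$$
give $|\widehat W_u(m)|\le\frac{\pi}{2j}|\widehat W_u(m')|$. Summing over odd $j$ and over both signs of the frequency yields
$$
\|W_u\|^2\le\frac{\pi^4}{16}\sum_{m\text{ reduced}}|\widehat W_u(m)|^2\le7\sum_{m\text{ reduced}}|\widehat W_u(m)|^2.
$$
The terms with $m>X^3$ contribute $\mathcal O(1/X)$ to the last sum.

Let $\lambda\ge1$. For reduced $m\in[U,2U)$ with $m|\beta_m|\le\lambda$, the fractions $n_m/m$ are distinct. They are at least $1/(4U^2)$ apart and lie within $\lambda/U^2$ of $\sigma$, so there are at most $9\lambda$ of them. Hence only $\mathcal O(\lambda\log X)$ reduced $m\le X^3$ satisfy $m|\beta_m|\le\lambda$.

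Summing over dyadic ranges of $m|\beta_m|$, we find that the reduced $m\le X^3$ with $m|\beta_m|>\lambda$ contribute $\mathcal O(\lambda^{-1}\log X)$. Take $\lambda=C\log X$ with $C$ large, and let $\mathcal M$ consist of the other reduced $m\le X^3$. The discarded terms total at most $1/14\le\|W_u\|^2/14$. ∎

*Proof of (2).* By the geometric sum estimate, $\mathrm{sq}(x/Q)$ is, for integer $x$, a combination of the functions $e(mx/Q)$ whose coefficients have absolute sum $\mathcal O(r)$. The same estimate gives
$$
\frac1p\sum_{\xi\in\mathbb Z_p}\Big|\sum_{x=1}^{p-1}e\big((m/Q-\xi/p)x\big)\Big|\ll\log p.
$$
Thus
$$
L(t_r)\ll r\log p\ll\log^2p.\tag{9}
$$
Theorem 8 now gives the lower bound in (2) and the upper bound $2\mu_r^{-2}$.

Suppose that $\min(Q,p/Q)\le p^{0.115}$. We have
$$
t_r(Q\cdot x)=\mathrm{sq}(-\sigma\lfloor Qx/p\rfloor),\qquad t_r(x)=\mathrm{sq}(\sigma\{x/p\}),
$$
where braces denote the fractional part. As 1-periodic functions of $x/p$, the right-hand sides have variation at most $2Q$ and $4\sigma+2$, respectively. Theorem 10 applies with $V\ll p^{0.115}$ and gives $d(t_r)\ll p^{0.974}\log p$.

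Otherwise, put $X=p^{0.022}$ and let $T$ be the set of odd primes up to $X$. By Lemmas 14 and 5, there is $k\ll\log^2X$ such that any $k$ elements of $T$ include a pair with $|\langle W_u,W_v\rangle|\gg1/\log X$. For this pair, the main term in Lemma 13 has size $\gg p^{-0.088}/\log p$, while the error is $\mathcal O(p^{-0.093})$. Hence either $d(t_r)\ll p^{0.088}\log p$, or Lemma 9 gives $d(t_r)\ll p^{0.978}\log^3p$. ∎

## 6 Families that attain the packing bound

*Proof of Theorem 3(b). Upper bound.* Put $X=\tau^{-1/2}/2$. We may assume $X\ge2$, since the claim is otherwise trivial. Let $T$ consist of the residues $u/v$ with $u,v$ positive, odd and coprime, and $uv\le X$. They are distinct because $X^2<p$, so $|T|\gg X\log X$.

A quotient of two of them has the form $v/u$ with odd positive $u,v$ and $uv\le X^2$. By $(*)$, with $X^2$ in place of $X$, its correlation is at least $4\tau-10X^2/p>\tau$. Lemma 9 gives the upper bound.

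*Lower bound.* Put $D=C_0/\tau$ and $J=\lceil\log_2D\rceil+2$, and let $k$ be the number of primes up to $D$. Consider the set of integers
$$
R=\Big\{\prod_{q\le D,\ q\text{ prime}}q^{e_q}:0\le e_q<kJ\Big\}.
$$
Since $D\ll(\log p)^{1/3}$, all its elements are less than $p/(2D)$.

Choose a prime $\ell$ with $\sqrt{2D}<\ell\le2\sqrt{2D}$. For $x\in R$, let $x_0$ be $x$ with all factors $\ell$ removed. Colour $x$ by the pair
$$
\big(x_0\bmod\ell,\ \lfloor\log_2x\rfloor\bmod J\big).
$$
The largest colour class $S_0$ has size $\gg|R|/(\sqrt D\log D)$.

We claim that $S_0$ is independent in $\mathcal G_D$. Suppose that $x,x'\in S_0$ and $xv\equiv x'u\pmod p$, where $0<|uv|\le D$. Both sides are less than $p/2$ in absolute value, so they are equal, and we may take $u,v>0$. The integers $\lfloor\log_2x\rfloor$ and $\lfloor\log_2x'\rfloor$ differ by less than $J$, so they coincide. Hence $1/2<u/v<2$, which gives $u,v<\sqrt{2D}<\ell$. Now $x_0v=x_0'u$ and $x_0\equiv x_0'\not\equiv0\pmod\ell$ force $u=v$. Thus $x=x'$, proving the claim.

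Multiplication by such a fraction $u/v$ changes each prime exponent by at most $J$. Therefore
$$
|S_0\cdot B_D|\le2(kJ+2J)^k\le2e^2|R|.
$$

Finally, select each $c\in\mathbb Z_p^*$ independently with probability $\rho=1/(2|S_0\cdot B_D|)$. Keep a pair $(c,x)\in\mathbb Z_p^*\times S_0$ if $c$ is selected and no other selected $c'$ satisfies $c\cdot x\in c'\cdot S_0\cdot B_D$. By the union bound, each pair is kept with probability at least $\rho/2$.

The products $c\cdot x$ of kept pairs are distinct and pairwise nonadjacent. For equal $c$, this follows from the claim. For different $c$, it follows from the rule for keeping a pair. Some outcome therefore gives an independent set of size at least
$$
\frac{(p-1)|S_0|}{4|S_0\cdot B_D|}\gg\frac p{\sqrt D\log D}.
$$
By (8), it is a $\tau$-family. ∎

## 7 Conclusions and open problems

On the real line, the dimension bound of [1] improves to $(C_\psi+o(1))A/\log A$ and no further. For the last bit of modular multiplication, its exponent improves from $1/3$ to $1/2$ and cannot pass $2/3$. No other bit has nearly linear dimension.

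The main open problem is the exponent for the last bit. We expect $1/2$, but have no proof. This would require the order $\sqrt\tau\,p/\log(1/\tau)$ of Theorem 3(b) to break down somewhere between logarithmic and polynomial tolerances. A second question is whether the upper bound $p^{2/3+o(1)}$ holds for every bit.
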